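# Sharp Max-Functionality Bounds for Sensitivity Indices Based on Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

For an integrable continuous cost that vanishes exactly on the diagonal, sensitivity indices based on optimal transport are known to be maximal if and only if the output is a function of the input. We determine what follows when an index is only close to its maximum. For the squared distance and square-integrable outputs in a separable Hilbert space, we find the exact worst-case prediction error compatible with a given covariance and a given lower bound on the index. The error is the mean absolute error for the classical index, and a smoothed version of it for the entropic index. In dimension $d$, the classical index $\iota$ satisfies $\inf_f\mathbb E|Y-f(X)|\le\sqrt{dV(1-\iota)}$, where $V$ is the total variance, and the constant is optimal. For arbitrary nonnegative integrable Borel costs, we give a necessary and sufficient condition for max-functionality. For the Euclidean costs $|y-z|^p$, $p>0$, we prove stability of the classical index under a finite $p$-th moment. If $p\ge2$ or $d\ge3$, the exponent is optimal, and so is the order of dependence on $d$ when $p\le4$.

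**Keywords.** Sensitivity Analysis, Optimal Transport, Wasserstein Correlation, Stability

## 1. Introduction

An analyst who reports that an input has importance 0.99, on a scale from zero to one, invites the conclusion that learning this input would almost settle the value of the output. Decisions about which data to collect may rest on that conclusion. It is therefore useful to know when it is justified, and with what margin of error.

Borgonovo, Figalli, Plischke and Savaré (2024) measure importance by the expected cost of transporting the law of the output to its conditional law given the input. Their central result is max-functionality: for continuous costs that vanish exactly on the diagonal, the classical and the entropic optimal transport (OT) indices equal one if and only if the output is a function of the input. The proof is by contradiction and gives no estimate when the index is below one, as it usually is in applications. We strengthen this result in three steps.

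First, we remove all regularity and positivity assumptions on the cost, apart from its being nonnegative, Borel and integrable. Max-functionality turns out to be equivalent to an injectivity condition that does not involve the regularization parameter. For a fixed output law, the property is automatically stable.

Second, we solve the stability problem for the squared distance. For every covariance operator, regularization parameter and lower bound on the index, we compute the supremum of the prediction error. For the classical index, this is the mean absolute error, and the answer has a closed form involving the effective dimension of the output. For the entropic index, the loss and the predictor are smoothed at the scale set by the regularization. The extremal models also show that the classical index can be arbitrarily close to one while the input explains none of the variance. This requires either a high dimension or a large kurtosis.

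Third, we treat every power $p>0$ of the Euclidean distance, assuming only the moment that defines the index. The relative error is bounded by the power $1/\max(2,p)$ of the gap between the classical index and one. For $p\le4$, the gap is multiplied by the dimension. Both features are optimal if $p\ge2$ or the dimension is at least three. For $p>4$ the exponent remains optimal, but our dimensional factor is exponential and we do not claim that it is sharp.

## 2. Background

Section 2.1 fixes the notation, and Section 2.2 reviews the closest results.

### 2.1. Transport Costs and Sensitivity Indices

Let $Y$ have law $\nu$ on a Polish space $(\mathsf Y,\mathsf d)$. Let $X$ take values in a measurable space $(\mathsf X,\mathcal F)$, and let $\nu_x$ be the conditional law of $Y$ given $X=x$. Since $\mathcal F$ is arbitrary, this covers partial information on an input. Throughout, $k:\mathsf Y^2\to[0,\infty]$ is Borel and
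$$\mathbb M:=\iint k\,d\nu\,d\nu<\infty .$$
For $\varepsilon\ge0$, define
$$K_\varepsilon(\nu,\rho)=\inf_{\pi\in\Pi(\nu,\rho)}\Big\{\int k\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\nu\times\rho)\Big\},\qquad \xi_\varepsilon=\mathbb E[K_\varepsilon(\nu,\nu_X)].$$
Here $\Pi(\nu,\rho)$ is the set of couplings, and the Kullback-Leibler term is absent when $\varepsilon=0$. As a partial infimum of a Borel function, $K_\varepsilon(\nu,\cdot)$ is universally measurable (Bertsekas and Shreve 1978, Chapter 7), so $\xi_\varepsilon$ is well defined. If $\mathbb M>0$, the sensitivity index is $\iota_\varepsilon=\xi_\varepsilon/\mathbb M$. We study the *deficit*
$$\Delta_\varepsilon:=\mathbb M-\xi_\varepsilon=\mathbb E[G_\varepsilon(\nu_X)],\qquad G_\varepsilon(\rho):=\iint k\,d\nu\,d\rho-K_\varepsilon(\nu,\rho).\tag{1}$$
It satisfies $0\le\Delta_\varepsilon\le\Delta_0$.

We write $\tilde Y$ for a conditionally independent replica of $Y$ given $X$. The triple $(X',Y',\tilde Y')$ is an independent copy of $(X,Y,\tilde Y)$, and a prime on any other variable refers to this copy. For every Borel loss $L\ge0$ there is a measurable $f$ with
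$$\mathbb E\,L(Y,f(X))\le\mathbb E\,L(Y,\tilde Y).\tag{2}$$
To see this, realize $\tilde Y$ as $F(X,\vartheta)$, with $\vartheta$ uniform and independent of $(X,Y)$, and fix a suitable value of $\vartheta$ by Fubini's theorem.

Finally, for $|t|\le1$ put $\Phi(t)=(1+t)\log(1+t)$ and
$$J(t)=\frac{\Phi(t)+\Phi(-t)}2=\sum_{n\ge1}a_nt^{2n},\qquad a_n=\frac1{2n(2n-1)}.$$
Let $\ell_\varepsilon(v)=\varepsilon\log\cosh(v/\varepsilon)$ for $\varepsilon>0$, and $\ell_0(v)=|v|$. Then
$$\ell_\varepsilon(v)=\max_{|t|\le1}\{tv-\varepsilon J(t)\}.\tag{3}$$
The maximum is attained at $t=\tanh(v/\varepsilon)$, or at the sign of $v$ when $\varepsilon=0$.

### 2.2. Max-Functionality

The requirement that functional dependence should maximize a measure of association goes back to Rényi (1959). For metric costs, Wiesel (2022, Theorem 2.2) proves that $\iota_0=1$ if and only if $Y=f(X)$; see also Nies et al. (2025). Borgonovo et al. (2024, Theorems 5 and 11) extend the equivalence to continuous costs vanishing exactly on the diagonal, and to all $\varepsilon\ge0$. Ansari and Fuchs (2025) treat convex costs on the real line. Catalano and Lavenant (2025) survey this literature and trace the scalar index to Gini.

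These results identify the maximizers. Ansari and Wiesel (2026) prove continuity of the Wasserstein correlation with respect to a distance between conditional laws, which is stability in the direction opposite to ours. We know of no earlier bound of the prediction error by the deficit for general multivariate outputs.

Several of our tools are classical. We perturb the product coupling by a bounded density, as in the Farlie-Gumbel-Morgenstern and Sarmanov families (Sarmanov 1966). Writing the mean of a product of inner products as a squared norm is the idea behind the bound of Welch (1974). Our extremal models are weighted cross-polytopes, and the cross-polytope is also extremal for frame energies (Ehler and Okoudjou 2012). For $2\le p\le4$ we use a variant of the bound on the off-diagonal entries of low-rank matrices in Glazyrin and Park (2020), with the number of positive eigenvalues replacing the rank. The Gaussian representations of $|y-z|^p$ are those of Schoenberg (1938) and Micchelli (1986).

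## 3. Quantitative Max-Functionality

We consider general costs in Section 3.1, the squared distance in Section 3.2, and other powers in Section 3.3. Proofs are collected in Appendix A.

### 3.1. General Cost Functions

**Definition 1.** The *interaction residual* is
$$\mathcal R=\inf_{g_1,g_2}\mathbb E\big|k(Y',Y)-g_1(X,Y')-g_2(X,Y)\big|,$$
where $g_1(X,Y')$ and $g_2(X,Y)$ are integrable. The *cost profile* of $z\in\mathsf Y$ is
$$\phi(z)=k(\cdot,z)-\int k(y,z)\,d\nu(y)\in L^1(\nu).$$
We set $\phi(z)=0$ on the $\nu$-null set where the integral is infinite.

By Fubini's theorem, $\phi$ is a Borel map into the separable space $L^1(\nu)$. The next two lemmas bound the deficit from below and from above.

**Lemma 2.** *Let $u$ be a random variable with $|u|\le1$ and $\mathbb E[u|X,Y]=\mathbb E[u|X,Y']=0$. Then*
$$\Delta_\varepsilon\ge-\mathbb E[k(Y',Y)u]-\varepsilon\,\mathbb E\,\Phi(u).$$

**Lemma 3.** *Let $k(\cdot,a),k(\cdot,b)\in L^1(\nu)$ and $v=\frac12(k(\cdot,b)-k(\cdot,a))$. For every $c\in\mathbb R$,*
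$$G_\varepsilon\big(\tfrac12\delta_a+\tfrac12\delta_b\big)\le\int\ell_\varepsilon(v-c)\,d\nu .$$
*Equality holds with $c=0$ if the law of $v$ under $\nu$ is symmetric.*

**Theorem 4.** *For every $\varepsilon\ge0$ and every input $X$,*
$$\Delta_\varepsilon\ge\ell_\varepsilon(\mathcal R),\qquad \mathcal R\ge\tfrac14\,\mathbb E\|\phi(Y)-\phi(\tilde Y)\|_{L^1(\nu)}.\tag{4}$$
*For every value of $\mathcal R$, there are a cost and a pair $(X,Y)$ for which the first inequality is an equality.*

This estimate identifies all the costs for which max-functionality holds.

**Theorem 5.** *Fix $\nu$, $k$ and $\varepsilon\ge0$. The following statements are equivalent.*

1. *The map $\phi$ is injective on a Borel set of full $\nu$-measure.*
2. *For every pair $(X,Y)$ with $Y\sim\nu$, one has $\xi_\varepsilon=\mathbb M$ if and only if $Y=f(X)$ almost surely for some measurable $f$.*
3. *For every $\eta>0$ there is $\delta>0$ such that every pair $(X,Y)$ with $Y\sim\nu$ and $\Delta_\varepsilon\le\delta$ admits a measurable $f$ with $\mathbb P(\mathsf d(Y,f(X))>\eta)\le\eta$.*

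**Remark 6.** Suppose that $k$ is continuous and vanishes exactly on the diagonal. For distinct $a,b\in\operatorname{supp}\nu$, the function $k(\cdot,b)-k(\cdot,a)$ is positive near $a$ and negative near $b$. Statement 1 follows, and we recover the max-functionality assertions of Borgonovo et al. (2024).

The criterion also settles cases outside their assumptions. Take the tolerance cost $k=\mathbf 1\{|y-z|>t\}$, $t>0$, with $\nu$ of full support in $\mathbb R^d$. The same difference equals $1$ and $-1$ on nonempty open sets, so max-functionality holds. For the discrete metric, $\phi(z)=\nu(\{z\})-\mathbf 1_{\{z\}}$, and max-functionality holds exactly when $\nu$ is purely atomic.

### 3.2. The Squared Wasserstein Distance

Let $\mathsf Y$ be a separable Hilbert space, $k(y,z)=|y-z|^2$ and $\mathbb E|Y|^2<\infty$. Let $\Sigma\ne0$ be the covariance operator of $Y$. Denote its positive eigenvalues by $\lambda_j$, with orthonormal eigenvectors $e_j$, and put $V=\sum_j\lambda_j$. Since $\mathbb M=2V$, we work with
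$$D_\varepsilon:=V(1-\iota_\varepsilon)=\Delta_\varepsilon/2 .$$

**Definition 7.** Let $\psi_\varepsilon(s)=\sqrt{\ell_{\varepsilon/2}(s^2)}$ for $s\ge0$. The *prediction errors* are
$$r_0=\inf_f\mathbb E|Y-f(X)|,\qquad r_\varepsilon=\mathbb E\,\psi_\varepsilon(|Y-m_\varepsilon(X)|)\quad(\varepsilon>0),$$
where $m_\varepsilon(x)$ is the unique minimizer of $c\mapsto\int\Psi_\varepsilon(y-c)\,d\nu_x(y)$, with
$$\Psi_\varepsilon(z)=\int_0^{|z|}\sqrt{\tanh(2s^2/\varepsilon)}\,ds .$$

The predictor $m_\varepsilon$ is a smoothed conditional geometric median. We verify its existence in Appendix A. The loss $\psi_\varepsilon$ is of Huber type: it behaves like $s^2/\sqrt\varepsilon$ near zero, and
$$s-\sqrt\varepsilon\le\psi_\varepsilon(s)\le s.\tag{5}$$

For $0<q\le1$, let $b_j(q)=q\,\psi_\varepsilon(\sqrt{\lambda_j/q})$, and let $b_j(0)=0$. For $\delta\ge0$, define
$$\omega_\varepsilon(\delta)=\sup\Big\{\sum_jb_j(q_j):\ q_j\ge0,\ \sum_jq_j\le1,\ \sum_jb_j(q_j)^2\le\delta\Big\}.\tag{6}$$
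Our main result states that this function, which depends only on $\varepsilon$ and the spectrum of $\Sigma$, is the exact modulus of stability.

**Theorem 8.** *In the setting of this subsection, let $\varepsilon\ge0$.*

1. *Every pair $(X,Y)$ with output covariance $\Sigma$ satisfies $r_\varepsilon\le\omega_\varepsilon(D_\varepsilon)$.*
2. *For every $\delta>0$, the supremum of $r_\varepsilon$ over all pairs with output covariance $\Sigma$ and $D_\varepsilon\le\delta$ equals $\omega_\varepsilon(\delta)$.*
3. *For every $\delta\ge0$,*
$$\omega_\varepsilon(\delta)^2\le\omega_0(\delta)^2=\inf_{t>0}\,(\delta+t)N(t),\qquad N(t):=\sum_j\frac{\lambda_j}{\lambda_j+t}.\tag{7}$$

The quantity $N(t)$ is the effective dimension used in ridge regression (Caponnetto and De Vito 2007). Since $N(t)$ decreases and $tN(t)$ increases,
$$\delta N(\delta)\le\omega_0(\delta)^2\le2\delta N(\delta).$$
The modulus therefore tends to zero with $\delta$ for every covariance, including those of outputs distributed in time or space. If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, its exact order is $\delta^{(\alpha-1)/(2\alpha)}$.

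To compare with variance-based indices, write
$$S=1-\frac{\mathbb E|Y-\mathbb E[Y|X]|^2}{V},\qquad \kappa=\frac{\mathbb E|Y-\mathbb EY|^4}{V^2}.$$
Thus $\kappa$ is the kurtosis, and $S$ is the fraction of explained variance, or twice the advective part of Borgonovo et al. (2024).

**Corollary 9.** *If $\Sigma$ has finite rank $d$, then for every $\varepsilon\ge0$,*
$$r_\varepsilon^2\le d\,V(1-\iota_\varepsilon).\tag{8}$$
*For every such $\Sigma$ and $\varepsilon$, equality is attained at each sufficiently small positive value of $1-\iota_\varepsilon$. If moreover $\kappa<\infty$, then*
$$(1-S)^3\le8\,d\,\kappa\,(1-\iota_0).\tag{9}$$

Example 11 shows that the factor $d\kappa$ in (9) is needed.

### 3.3. Other Powers of the Euclidean Distance

Let $\mathsf Y=\mathbb R^d$ and $k(y,z)=|y-z|^p$, with $p>0$ and $0<\mathbb M<\infty$. For $p=1$, $\iota_0$ is the Wasserstein correlation of Wiesel (2022). We use the scale-free error
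$$\mathrm{Err}_p=\mathbb M^{-1/p}\,\inf_f\big(\mathbb E|Y-f(X)|^{p/2}\big)^{2/p}.$$
The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$.

**Theorem 10.** *Put $n_{p,d}=d$ for $0<p\le4$, and $n_{p,d}=(1+\sqrt{8p})^d$ for $p>4$. Then*
$$\mathrm{Err}_p^{\max(2,p)}\le C_p\,n_{p,d}\,\frac{\mathcal R}{\mathbb M}\le C_p\,n_{p,d}\,(1-\iota_0).\tag{10}$$
*Conversely, suppose that $p\ge2$ or $d\ge3$. For every $\eta\in(0,1]$ there is a pair $(X,Y)$ with*
$$\mathrm{Err}_p\ge c_p\,\eta,\qquad d\,(1-\iota_0)\le C_p\,\eta^{\max(2,p)}.\tag{11}$$

Theorem 4 gives $\mathcal R\le\ell_\varepsilon^{-1}(\Delta_\varepsilon)$, with the inverse taken on $[0,\infty)$. The first inequality in (10) therefore yields a bound for the entropic indices as well.

## 4. Analytical Test Cases

The following models establish the optimality assertions of Sections 3.2 and 3.3. In both, $\chi$ is a fair random sign independent of $X$.

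**Example 11 (Known axis, unknown sign).** Take $q_j,s_j>0$ with $\sum_jq_j\le1$ and $\sum_jq_js_j^2<\infty$. With probability $q_j$, let $X=j$ and $Y=\chi s_je_j$. With the remaining probability, let $X=0$ and $Y=0$. The covariance has eigenvalues $q_js_j^2$.

For the squared distance, apply Lemma 3 with $a=s_je_j=-b$. The function $v(y)=2s_j\langle y,e_j\rangle$ takes each of the values $\pm2s_j^2$ with probability $q_j/2$, and is zero otherwise. Hence $G_\varepsilon(\nu_j)=q_j\ell_\varepsilon(2s_j^2)=2q_j\psi_\varepsilon(s_j)^2$. By symmetry, $m_\varepsilon=0$, and $f=0$ attains $r_0$. Therefore, for all $\varepsilon\ge0$,
$$r_\varepsilon=\sum_jq_j\psi_\varepsilon(s_j),\qquad D_\varepsilon=\sum_j\big(q_j\psi_\varepsilon(s_j)\big)^2.\tag{12}$$

Now take $s_j=1$ and $q_j=\theta/d$ for $j=1,\dots,d$, where $0<\theta\le1$. Then
$$\iota_0=1-\theta/d,\qquad S=0,\qquad\kappa=1/\theta,$$
so that $(1-S)^3=d\kappa(1-\iota_0)$. Both $(d,\theta)=(100,1)$ and $(d,\theta)=(1,0.01)$ give an index of 0.99. Yet the constant predictor is optimal under both absolute and squared loss.

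Consider the same model with cost $|y-z|^p$, $p\ge2$. Convexity gives $\theta\le\mathbb M\le2^p\theta$ and $\inf_f\mathbb E|Y-f(X)|^{p/2}=\theta$. Lemma 3 gives $\Delta_0=2^{p-1}\theta^2/d$. Choosing $\theta=\eta^p$ proves (11) for $p\ge2$.

**Example 12 (Small transverse noise).** Let $0<p<2$ and $d\ge3$. Let $X=(T,I)$, where $T$ is uniform on $[0,1]^2$ and $I$ is independent and uniform on $\{1,\dots,d-2\}$. Set
$$Y=(T,\eta\chi e_I)\in\mathbb R^2\times\mathbb R^{d-2}.$$
Then $\mathbb E|T-T'|^p\le\mathbb M\le6^{p/2}$. Any prediction is at distance at least $\eta$ from one of the two possible outputs, so $\mathrm{Err}_p\ge c_p\eta$.

In Lemma 3, $v(Y')$ vanishes unless $I'=I$. In that case, concavity gives
$$|v(Y')|=\tfrac12\Big[(|T-T'|^2+4\eta^2)^{p/2}-|T-T'|^p\Big]\le p\,\eta^2|T-T'|^{p-2}.$$
The right side is integrable, because $T$ is two-dimensional and $p>0$. Thus $\Delta_0\le C_p\eta^2/(d-2)$, which proves (11) for $p<2$.

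## 5. Conclusions

Max-functionality can be turned into a guarantee on prediction. For the squared distance, Theorem 8 gives the best bound on the error $r_\varepsilon$ that follows from the covariance and a lower bound on the index. An index near one should accordingly be read together with the effective dimension of the output, and also with its kurtosis if explained variance is of interest. For general integrable costs, Theorem 5 says exactly when a maximal index signals functional dependence.

The best dependence on the dimension for $p>4$ remains open. We have also not determined the best exponent for $p<2$ in dimensions one and two. All our bounds concern population indices, so their use with data requires a lower confidence bound for the index.

## A. Proofs

**Proof of Lemma 2.** Write $\mathbb E[u|X,Y',Y]=\bar u(X,Y',Y)$ with $|\bar u|\le1$. Given $X=x$, the pair $(Y',Y)$ has law $\nu\times\nu_x$. The two conditions on $u$ therefore say that
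$$\pi_x=(1+\bar u(x,\cdot,\cdot))\,(\nu\times\nu_x)$$
belongs to $\Pi(\nu,\nu_x)$ for almost every $x$. Its average cost is $\mathbb M+\mathbb E[k(Y',Y)u]$. Its average relative entropy is $\mathbb E\,\Phi(\bar u)$, which is at most $\mathbb E\,\Phi(u)$ by Jensen's inequality. ∎

**Proof of Lemma 3.** The case $a=b$ is immediate. If $a\ne b$, the couplings are exactly the measures
$$\tfrac12(1+\tau)\nu\times\delta_a+\tfrac12(1-\tau)\nu\times\delta_b,$$
where $\tau:\mathsf Y\to[-1,1]$ is Borel and $\int\tau\,d\nu=0$. Hence $G_\varepsilon$ is the supremum of $\int[\tau(v-c)-\varepsilon J(\tau)]\,d\nu$ over these $\tau$, and (3) gives the bound. If $v$ is symmetric and $c=0$, the pointwise maximizer in (3) has mean zero and is admissible. ∎

**Proof of Theorem 4.** The number $\mathcal R$ is the distance in $L^1$ from $k(Y',Y)$ to a linear subspace. By the Hahn-Banach theorem, there is $u$ with $|u|\le1$ that annihilates this subspace and satisfies $-\mathbb E[k(Y',Y)u]=\mathcal R$. Thus Lemma 2 applies to $tu$ for every $|t|\le1$. By convexity,
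$$\Phi(tu)\le\tfrac{1+u}2\Phi(t)+\tfrac{1-u}2\Phi(-t),$$
and the right side has mean $J(t)$. So $\Delta_\varepsilon\ge t\mathcal R-\varepsilon J(t)$, and (3) gives the first inequality.

Next, let $(Y_1,Y_2)$ be independent of $(X,Y,\tilde Y)$, with both marginals equal to $\nu$. We claim that
$$\mathbb E\big|k(Y_1,\tilde Y)+k(Y_2,Y)-k(Y_1,Y)-k(Y_2,\tilde Y)\big|\le4\mathcal R.\tag{13}$$
The alternating sum does not change if $k(y,z)$ is replaced by $k(y,z)-g_1(X,y)-g_2(X,z)$. Each of the four resulting terms has the law of the residual in Definition 1. The triangle inequality proves (13).

Take $Y_1$ and $Y_2$ independent. The average of the alternating sum over $Y_2$ is $(\phi(\tilde Y)-\phi(Y))(Y_1)$. Jensen's inequality now gives the second inequality in (4).

For equality, let $Y$ be uniform on $\{-1,1\}$, let $X$ be constant, and take $k(y,z)=t(1-yz)$ with $t\ge0$. Lemma 3 gives $\Delta_\varepsilon=\ell_\varepsilon(t)$. Subtracting the constant $t$ shows that $\mathcal R\le t$, and testing any residual against $-YY'$ shows that $\mathcal R\ge t$. ∎

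**Proof of Theorem 5.** *1 implies 3.* By Lusin's theorem, there is a compact set $C$ with $\nu(C)\ge1-\eta/4$ on which $\phi$ is continuous and injective. By compactness, there is $c>0$ such that $\|\phi(a)-\phi(b)\|_{L^1(\nu)}\ge c$ whenever $a,b\in C$ and $\mathsf d(a,b)\ge\eta$. Markov's inequality and (4) give
$$\mathbb P(\mathsf d(Y,\tilde Y)>\eta)\le\eta/2+4\mathcal R/c.$$
This is at most $\eta$ when $\Delta_\varepsilon\le\delta:=\ell_\varepsilon(c\eta/8)$. Now apply (2).

*3 implies 2.* If $\Delta_\varepsilon=0$, then $Y$ is a limit in probability of measurable functions of $X$. It is therefore almost surely such a function. Conversely, $G_\varepsilon$ vanishes at Dirac masses, because the product is then the only coupling.

*2 implies 1.* Disintegrate $\nu$ with respect to $\phi$. This yields random variables $A,B\sim\nu$ with $\phi(A)=\phi(B)$, conditionally independent and identically distributed given this common value. Let $X=(A,B)$, and let $Y$ equal $A$ or $B$ according to an independent fair coin. Then $Y\sim\nu$ and $\nu_X=\frac12\delta_A+\frac12\delta_B$.

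The function $v$ in Lemma 3 is $\nu$-almost everywhere constant, so $\Delta_\varepsilon=0$. Statement 2 forces $A=B$ almost surely. The conditional law of $A$ given $\phi(A)$ is then a Dirac mass, so $A=F(\phi(A))$ almost surely for a Borel map $F$. Hence $\phi$ is injective on the full-measure set $\{z:F(\phi(z))=z\}$. ∎

**Proof of Theorem 8.** We first record that each $b_j$ is continuous and strictly increasing, with $b_j(q)\le\sqrt{\lambda_jq}$. Indeed, $b_j(q)^2=\lambda_j^2\,\ell_{\varepsilon/2}(v)/v^2$ at $v=\lambda_j/q$. The ratio $\ell_{\varepsilon/2}(v)/v^2$ is strictly decreasing: it equals $1/v$ if $\varepsilon=0$, and $\int_0^1v^{-1}\tanh(2vt/\varepsilon)\,dt$ otherwise.

In Steps 1–3, let $\varepsilon>0$ and $\gamma=\varepsilon/2$. We may assume that $\mathbb EY=0$.

*Step 1: the predictor.* The function $\Psi_\varepsilon$ is strictly convex, continuously differentiable and 1-Lipschitz. It satisfies $|z|-C\le\Psi_\varepsilon(z)\le|z|$ for some $C=C(\varepsilon)$. For a law $\rho$ with finite first moment, the function $c\mapsto\int\Psi_\varepsilon(y-c)\,d\rho(y)$ is thus strictly convex, continuous and coercive. It has a unique minimizer, characterized by
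$$\int\nabla\Psi_\varepsilon(y-c)\,d\rho(y)=0.$$
This equation defines a Borel graph, so the minimizer is a Borel function of $\rho$.

Put $Z=Y-m_\varepsilon(X)$. Comparison with $c=0$ gives $\mathbb E|Z|\le C+\mathbb E|Y|<\infty$. The output lies almost surely in the closed span of the $e_j$. By projection and uniqueness, so does $m_\varepsilon(X)$. Define
$$s=|Z|,\qquad U=Z/s,\qquad h=\sqrt{\tanh(s^2/\gamma)},\qquad W=hU,\qquad\psi=\psi_\varepsilon(s),$$
with $U=0$ when $s=0$. Then $|W|\le1$, and the first-order condition reads $\mathbb E[W|X]=0$. Since $h^2$ is the maximizer in (3) for $\ell_\gamma(s^2)$, we have $s^2h^2=\psi^2+\gamma J(h^2)$. Equivalently, $sh$ is the $\ell^2$-norm of the sequence
$$\Xi=\big(\psi,\ \sqrt{\gamma a_1}\,h^2,\ \sqrt{\gamma a_2}\,h^4,\ \dots\big).\tag{14}$$

*Step 2: a lower bound for the deficit.* The variable $u=\langle W,W'\rangle$ satisfies the assumptions of Lemma 2. Write $c=\langle U,U'\rangle$, so that $u=hh'c$. Since $\mathbb E[W|X]=0$,
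$$-\tfrac12\mathbb E\big[|Y-Y'|^2u\big]=\|\mathbb E[Y\otimes W]\|^2=\|\mathbb E[Z\otimes W]\|^2=\mathbb E[c^2\,sh\,s'h'],$$
where tensors carry the Hilbert-Schmidt norm.

For the entropy term, use the expansion
$$\Phi(u)=u+\sum_{n\ge2}\frac{(-u)^n}{n(n-1)},$$
which converges uniformly on $[-1,1]$. We have $\mathbb Eu=0$ and $\mathbb Eu^n=\|\mathbb E\,W^{\otimes n}\|^2\ge0$. Dropping the odd terms and using $c^{2n}\le c^2$ gives
$$\mathbb E\,\Phi(u)\le\mathbb E\,J(u)\le\mathbb E[c^2J(hh')].$$
By the Cauchy-Schwarz inequality in (14),
$$sh\,s'h'\ge\langle\Xi,\Xi'\rangle=\psi\psi'+\gamma J(hh').$$
Lemma 2, divided by two, therefore yields
$$D_\varepsilon\ge\mathbb E[c^2\psi\psi']=\|\mathbb E[\psi\,U\otimes U]\|^2\ge\sum_j\beta_j^2,\qquad\beta_j:=\mathbb E[\psi U_j^2].\tag{15}$$
Here a subscript $j$ on a vector denotes its coordinate along $e_j$. Note that $\sum_j\beta_j=\mathbb E\psi=r_\varepsilon$.

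*Step 3: the covariance constraint.* Let $\bar q_j=\mathbb EU_j^2$, so that $\sum_j\bar q_j\le1$. We claim that $\beta_j\le b_j(\bar q_j)$. This is clear if $\bar q_j=0$.

Otherwise, let $\mathbb E_j$ denote expectation with the probability weight $U_j^2/\bar q_j$, and put $\tau=\mathbb E_jh^2\in[0,1]$. Then
$$\bar q_j\,\mathbb E_j[sh]=\mathbb E[Z_jW_j]=\mathbb E[Y_jW_j]\le\sqrt{\lambda_j\bar q_j\tau}.$$
On the other hand, (14) and the inequalities $\mathbb E_jh^{2n}\ge\tau^n$ give
$$(\mathbb E_j[sh])^2=(\mathbb E_j\|\Xi\|)^2\ge\|\mathbb E_j\Xi\|^2\ge(\mathbb E_j\psi)^2+\gamma J(\tau).$$
Combining these two estimates with (3), we obtain
$$(\mathbb E_j\psi)^2\le\tau\lambda_j/\bar q_j-\gamma J(\tau)\le\ell_\gamma(\lambda_j/\bar q_j).$$
Since $\beta_j=\bar q_j\mathbb E_j\psi$, the claim follows.

By continuity, there are $q_j\in[0,\bar q_j]$ with $b_j(q_j)=\beta_j$. They are feasible in (6) for $\delta=D_\varepsilon$, by (15). This proves statement 1 for $\varepsilon>0$.

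*Step 4: the classical index.* For $\varepsilon=0$, problem (6) reads
$$\omega_0(\delta)=\sup\Big\{\sum_j\beta_j:\ \beta_j\ge0,\ \sum_j\beta_j^2\le\delta,\ \sum_j\beta_j^2/\lambda_j\le1\Big\}.\tag{16}$$
For $\varepsilon>0$, any feasible $q$ in (6) gives a feasible sequence $\beta_j=b_j(q_j)$ in (16). Hence $\omega_\varepsilon\le\omega_0$. Using (5) and $D_\varepsilon\le D_0$, we find
$$r_0\le r_\varepsilon+\sqrt\varepsilon\le\omega_0(D_0)+\sqrt\varepsilon.$$
Letting $\varepsilon\downarrow0$ completes the proof of statement 1.

*Step 5: exactness.* Let $\varepsilon\ge0$ and $\delta>0$, and let $q$ be feasible in (6). If all $q_j$ are positive, use Example 11 with $s_j=\sqrt{\lambda_j/q_j}$. Its covariance is $\Sigma$. By (12), it has $D_\varepsilon\le\delta$ and $r_\varepsilon=\sum_jb_j(q_j)$.

It remains to approximate an arbitrary feasible $q$ by positive ones. On the set $\{q\ge0,\ \sum_jq_j\le1\}$, both series involving $b_j$ in (6) are continuous under coordinatewise convergence, because
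$$\sum_{j>n}b_j(q_j)\le\Big(\sum_{j>n}\lambda_j\Big)^{1/2}.$$
For $0<\theta<1$, the sequence $\theta q$ satisfies both sum constraints strictly. Hence $(\theta q_j+\eta2^{-j})_j$ is feasible for small $\eta>0$. Letting $\eta\downarrow0$ and then $\theta\uparrow1$ proves statement 2.

*Step 6: the closed form.* Let $I=\inf_{t>0}(\delta+t)N(t)$. A feasible sequence in (16) satisfies $\sum_j\beta_j^2(1+t/\lambda_j)\le\delta+t$. The Cauchy-Schwarz inequality gives $\omega_0(\delta)^2\le I$. If $\delta=0$, both sides vanish, since $tN(t)\to0$ as $t\downarrow0$ by dominated convergence.

For $\delta>0$, set
$$w_j=\frac{\lambda_j}{\lambda_j+t},\qquad A(t)=\sum_jw_j^2,\qquad B(t)=\sum_j\frac{w_j^2}{\lambda_j}.$$
These sums are positive and continuous on $(0,\infty)$, and $A+tB=N$. By continuity, one of three cases occurs.

- If $A=\delta B$ at some $t$, then $\beta=w/\sqrt B$ is feasible, and $(\sum_j\beta_j)^2=N^2/B=(\delta+t)N\ge I$.
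- If $A<\delta B$ for all $t$, the same sequence is feasible. It gives $\omega_0(\delta)^2\ge tN\ge tI/(\delta+t)$, and we let $t\to\infty$.
- If $A>\delta B$ for all $t$, then $\beta=w\sqrt{\delta/A}$ is feasible. It gives $\omega_0(\delta)^2\ge\delta N\ge\delta I/(\delta+t)$, and we let $t\downarrow0$.

In each case $\omega_0(\delta)^2\ge I$. ∎

**Proof of Corollary 9.** Letting $t\downarrow0$ in (7) gives (8). For small $\delta>0$, there are $q_j\in(0,1/d]$ with $b_j(q_j)=\sqrt{\delta/d}$ for all $j$. The model in Step 5 then has $D_\varepsilon=\delta$ and $r_\varepsilon^2=d\delta$.

For (9), note that $\mathbb E|Y-\tilde Y|\le2r_0$ and $\mathbb E|Y-\tilde Y|^4\le16\kappa V^2$. By Hölder's inequality,
$$\big(2V(1-S)\big)^3=\big(\mathbb E|Y-\tilde Y|^2\big)^3\le\big(\mathbb E|Y-\tilde Y|\big)^2\,\mathbb E|Y-\tilde Y|^4\le64\,r_0^2\,\kappa V^2.$$
Now insert (8). ∎

**Proof of Theorem 10.** Examples 11 and 12 prove (11), and Theorem 4 gives the second inequality in (10). We prove the first.

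By scaling, assume that $\mathbb M=1$. Some $y_0$ satisfies $\mathbb E|Y-y_0|^p\le1$, and we take it as the origin. For finitely supported signed measures, let $Q(\sigma_1,\sigma_2)=-\iint k\,d\sigma_1\,d\sigma_2$. Put
$$\zeta=Y-\tilde Y,\qquad\sigma=\delta_Y-\delta_{\tilde Y},\qquad\Gamma=Q(\sigma',\sigma).$$
By (2), and by (13) with $(Y_1,Y_2)=(Y',\tilde Y')$,
$$\mathrm{Err}_p^{p/2}\le\mathbb E|\zeta|^{p/2},\qquad\mathbb E|\Gamma|\le4\mathcal R.\tag{17}$$

*Case 1: $0<p<2$.* The representation $|w|^p=c_p\int_0^\infty(1-e^{-t|w|^2})\,t^{-1-p/2}\,dt$ gives
$$\Gamma=c_p\int_0^\infty\Gamma_t\,t^{-1-p/2}\,dt,\qquad\Gamma_t=\iint e^{-t|y-z|^2}\,d\sigma'(y)\,d\sigma(z).$$
The same representation gives $c_p\int_0^\infty\mathbb E|\Gamma_t|\,t^{-1-p/2}\,dt\le4\mathbb M$, so Fubini's theorem applies below.

Let $\Lambda=\max(|Y|,|\tilde Y|)$ and fix $L>0$. Set $U=\zeta/|\zeta|$ on $\{\Lambda\le L,\ \zeta\ne0\}$ and $U=0$ elsewhere. Define $a(L)=\mathbb E[|\zeta|;\Lambda\le L]$. In the expansion
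$$e^{-t|y-z|^2}=\sum_{n\ge0}\frac{(2t)^n}{n!}\big\langle e^{-t|y|^2}y^{\otimes n},\,e^{-t|z|^2}z^{\otimes n}\big\rangle,$$
the absolute values of the terms sum to at most one. Each term contributes a nonnegative multiple of a squared norm to $\mathbb E[\Gamma_t\langle U,U'\rangle]$. Keep only $n=1$, and write $F_t(y)=e^{-t|y|^2}y$. Since $\|B\|^2\ge(\operatorname{Tr}B)^2/d$ for every $d\times d$ matrix $B$,
$$\mathbb E[\Gamma_t\langle U,U'\rangle]\ge2t\,\big\|\mathbb E[(F_t(Y)-F_t(\tilde Y))\otimes U]\big\|^2\ge\frac{2t}d\big(\mathbb E\langle F_t(Y)-F_t(\tilde Y),U\rangle\big)^2.$$

For $t\le1/(4L^2)$ and $|y|\le L$, the symmetric Jacobian $e^{-t|y|^2}(\mathrm{Id}-2tyy^T)$ of $F_t$ has all eigenvalues at least $e^{-1/4}/2>1/3$. For these $t$, the last expectation is therefore at least $a(L)/3$. Integrating in $t$ and using (17), we obtain
$$4\mathcal R\ge\frac{2c_p\,a(L)^2}{9d}\int_0^{1/(4L^2)}t^{-p/2}\,dt .$$
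Hence $a(L)\le C_p\sqrt{d\mathcal R}\,L^{1-p/2}$.

Let $A_0=\{\Lambda\le1\}$, and $A_n=\{2^{n-1}<\Lambda\le2^n\}$ for $n\ge1$. Markov's inequality gives $\mathbb P(A_n)\le8\cdot2^{-np}$. By Hölder's inequality,
$$\mathbb E|\zeta|^{p/2}\le\sum_{n\ge0}a(2^n)^{p/2}\,\mathbb P(A_n)^{1-p/2}\le C_p(d\mathcal R)^{p/4}\sum_{n\ge0}2^{-np(2-p)/4}.$$
The series converges, so $\mathrm{Err}_p^2\le C_p\,d\,\mathcal R$.

*Case 2: $2\le p\le4$.* We first show that $Q(\varsigma,\varsigma)\le0$ for every finitely supported signed measure $\varsigma$ with $\int d\varsigma=0$ and $\int y\,d\varsigma=0$. For $2<p<4$,
$$|w|^p=c_p\int_0^\infty\big(e^{-t|w|^2}-1+t|w|^2\big)\,t^{-1-p/2}\,dt.$$
With $w=y-z$, the polynomial terms integrate to zero against $\varsigma\times\varsigma$. The Gaussian term has a nonnegative integral, by the expansion in Case 1. The endpoints $p=2$ and $p=4$ follow by continuity.

Let $w=Q(\sigma,\sigma)^{1/2}=\sqrt2\,|\zeta|^{p/2}$. Its mean is finite, and we may assume that it is positive. Draw $\sigma_1,\dots,\sigma_{2d}$ independently from the law of $\sigma$ reweighted by $w/\mathbb Ew$. Let $w_i$ be the corresponding values of $w$, and define the symmetric matrix
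$$A_{ij}=\frac{Q(\sigma_i,\sigma_j)}{w_iw_j}.$$
It has unit diagonal. Its quadratic form is nonpositive on
$$\Big\{\alpha\in\mathbb R^{2d}:\ \sum_i\frac{\alpha_i}{w_i}\int y\,d\sigma_i=0\Big\},$$
a subspace of dimension at least $d$.

Thus $A-\mathrm{Id}$ has trace zero and at least $d$ eigenvalues that are at most $-1$. Its trace norm is consequently at least $2d$. The trace norm of a matrix is at most the sum of the absolute values of its entries, so $\sum_{i\ne j}|A_{ij}|\ge2d$.

For $i\ne j$, we have $\mathbb E|A_{ij}|=\mathbb E|\Gamma|/(\mathbb Ew)^2$. Taking expectations gives $(\mathbb Ew)^2\le(2d-1)\mathbb E|\Gamma|$. By (17), $\mathrm{Err}_p^p\le(4d-2)\mathcal R$.

*Case 3: $p>4$.* Let $H(y)$ be the Hessian of $|y|^p$, and put $y_{st}=\tilde Y+s\zeta-\tilde Y'-t\zeta'$. Then
$$\Gamma=\int_0^1\!\!\int_0^1\langle\zeta,H(y_{st})\zeta'\rangle\,ds\,dt,\qquad H(y)=p|y|^{p-2}\,\mathrm{Id}+p(p-2)|y|^{p-4}yy^T.$$
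Unit vectors $v,v'$ satisfy $\langle v,y\rangle\langle v',y\rangle\ge-|y|^2|v-v'|^2/4$. Hence
$$\langle v,H(y)v'\rangle\ge p|y|^{p-2}\big(1-\tfrac p4|v-v'|^2\big).$$

By the usual volume bound, the unit sphere has a net of radius $1/\sqrt{2p}$ with at most $n_{p,d}$ points. It can thus be partitioned into at most $n_{p,d}$ Borel cells $E_i$ of diameter at most $\sqrt{2/p}$. Moreover, projection onto the direction of $\zeta$ shows that, for every $y$,
$$\int_0^1|y+s\zeta|^{p-2}\,ds\ge\frac{2^{2-p}}{p-1}|\zeta|^{p-2},$$
and the same holds for $\zeta'$. If $\zeta$ and $\zeta'$ are nonzero and their directions lie in the same cell, it follows that
$$\Gamma\ge2^{1-p}|\zeta||\zeta'|\max(|\zeta|,|\zeta'|)^{p-2}\ge2^{1-p}(|\zeta||\zeta'|)^{p/2}.$$
Independence and the Cauchy-Schwarz inequality now give
$$\mathbb E|\Gamma|\ge2^{1-p}\sum_i\big(\mathbb E[|\zeta|^{p/2};\,\zeta\ne0,\ \zeta/|\zeta|\in E_i]\big)^2\ge\frac{2^{1-p}}{n_{p,d}}\big(\mathbb E|\zeta|^{p/2}\big)^2.$$
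By (17), $\mathrm{Err}_p^p\le2^{p+1}n_{p,d}\,\mathcal R$. ∎
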